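\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RMDS}{\textup{RMDS}}

\title{On Elementary Proofs for EQUALITY and COMPARISON with Small Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear equation with exponentially large weights can test two binary vectors for equality, and so can a short system of equations with small weights. Kilic, Sima and Bruck base their depth-2 circuits on two theorems about such systems. For EQUALITY, they construct ternary matrices of optimal rate. For COMPARISON, they prove that there are $rm\times n$ matrices with $m=O(n/\log n)$ and weights $O(r)$ in which every $m$ rows distinguish all $q$-ary vectors.

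We give a short, self-contained proof of the second theorem. Splitting each weight into a residue and one bit removes the Berry--Esseen Theorem, and a single estimate handles every term of the union bound. The proof gives weights at most $\lceil 14r\rceil$ for all $n,q\ge2$ whenever $m\ge 2n\log(2q-1)/\log n$. We also derive the first theorem from a closed formula that works for any number of rows, and verify its optimality without Siegel's Lemma.
\end{abstract}

\section{Introduction}

Two $n$-bit vectors are equal when their difference $x\in\{-1,0,1\}^n$ is zero. Take $n=3$. One way to test for $x=0$ is the equation $x_1+2x_2+4x_3=0$. Another is the system
\begin{equation}
\begin{bmatrix}1&1&1\\1&-1&0\end{bmatrix}x=0 .
\end{equation}
The sum of its two equations shows that $x_3$ is even, hence zero, and then $x_1=x_2=0$. The second test has smaller weights and still uses fewer than $n$ equations. How few equations are enough in general? How large must the weights be if the test has to survive the loss of most of its equations?

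Kilic, Sima and Bruck \cite{ksb} treat the first question in their Theorem~1 and the second in their Theorem~4. We prove both results here. Theorem~4 carries most of the technical work of \cite{ksb}, and it is the one whose proof we simplify. Throughout, $\log$ has base $2$.

\subsection{EQ Matrices and Coin Weighing}

\begin{definition}[\cite{ksb}]
An integer $m\times n$ matrix $A$ is an $\textup{EQ}_q$ matrix if $Ax\ne0$ for every non-zero $x\in\{-q+1,\dots,q-1\}^n$. Its rate is $n/m$. For $q=2$ we call it an \textup{EQ} matrix.
\end{definition}

In coin weighing these are called detecting matrices. Erd\H{o}s and R\'enyi \cite{er} determined the order of the best rate for $0/1$ entries. Lindstr\"om \cite{lin} and Cantor and Mills \cite{cm} gave asymptotically optimal constructions, and Bshouty \cite{bsh} gave one based on Fourier coefficients. Theorem~1 of \cite{ksb} starts from a ternary $m_0\times n_0$ EQ matrix $A_0$ and iterates
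\begin{equation}\label{eq:rec}
A_k=\begin{bmatrix}A_{k-1}&A_{k-1}&I\\A_{k-1}&-A_{k-1}&0\end{bmatrix}
\end{equation}
to get a ternary EQ matrix of size
\begin{equation}\label{eq:size}
2^km_0\times(2^kn_0+k2^{k-1}m_0).
\end{equation}
Up to transposition, this is the recursion of Chang and Weldon \cite{cw} for the adder channel. In \cite{ksb}, its optimality is deduced from a strong form of Siegel's Lemma (see \cite{bv}).

\subsection{EQ Matrices with Redundant Rows}

\begin{definition}[\cite{ksb}]
An integer $rm\times n$ matrix is $\RMDS_q$ if each choice of $m$ rows forms an $\textup{EQ}_q$ matrix. Here $r\ge1$ and $rm$ is an integer.
\end{definition}

Theorem~4 of \cite{ksb} states that, for constant $q$, such matrices exist with entries bounded by $W=O(r)$ once $m=\Omega(n/\log n)$. The implied constants have to be large enough; see Lemma~\ref{lem:rate} below. The proof takes a random matrix and, following Karingula and Lovett \cite{kl}, applies a union bound over the choices of rows. Two tasks remain. The first is to show that a random row is orthogonal to a vector with $k$ non-zero entries with probability $O(1/(W\sqrt k))$. This is done with the Berry--Esseen Theorem and a calculation of third moments. The second is to sum over $k$. The sum is cut at $k=n^c$, and each part is estimated asymptotically.

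The closest other argument we know is that of Erdo\u{g}an, Maringer and Polyanskii \cite[Theorem~4]{emp}, for binary inputs and a fixed alphabet of weights. They handle the first task with an inequality of Mattner and Roos \cite{mr} on convolution powers of uniform distributions, and they cut the sum at $k=n/\log^3n$.

Our results are as follows.
\begin{itemize}
\item Section~\ref{sec:eq} gives a formula for ternary EQ matrices of size \eqref{eq:size} and proves their optimality by counting. This part adapts classical ideas. The usual proof that \eqref{eq:rec} is EQ takes three lines, and we do not claim to shorten it.
\item Section~\ref{sec:rmds}, which can be read on its own, contains our main contribution: a simpler proof of Theorem~4 of \cite{ksb}. It quotes no anti-concentration theorem, has explicit constants, and does not need $q$ to be constant. Table~\ref{tab} compares the proofs.
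\item Section~\ref{sec:circ} recovers the two circuits of \cite{ksb}.
\end{itemize}

\begin{table}[h]
\caption{Ingredients of the Existence Proofs}\label{tab}
\centering
\begin{tabular}{|c||c|c|c|}
\hline
\textbf{Proof}&\textbf{One row}&\textbf{Sum over $k$}&\textbf{Inputs}\\
\hline\hline
\cite{ksb}&Berry--Esseen&cut at $n^c$&constant $q$\\
\hline
\cite{emp}&Mattner--Roos&cut at $n/\log^3n$&$q=2$\\
\hline
Here&residue and one bit&one bound&all $q$\\
\hline
\end{tabular}
\end{table}

\section{Ternary Constructions at the Optimal Rate}\label{sec:eq}

We take the columns to be polynomials on the Boolean cube whose values are ternary and whose leading coefficients are powers of two. The principle of making powers of two appear after a linear transform of the rows comes from Lindstr\"om \cite{lin}; Bshouty's construction \cite{bsh} is the closest to the one below.

For $S\subseteq\{1,\dots,k\}$ and $0\le j\le|S|$, let $S_j$ consist of the $j$ smallest elements of $S$, and put
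\begin{equation}
p_{S,j}(t)=\prod_{i\in S_j}(2t_i-1)\prod_{i\in S\setminus S_j}t_i .
\end{equation}
Write $t^S=\prod_{i\in S}t_i$, and let $1_T$ be the indicator vector of $T$.

\begin{theorem}\label{th:eq}
Let $A_0\in\{-1,0,1\}^{m_0\times n_0}$ be an EQ matrix. Let $\mathcal D$ be a non-empty family of subsets of $\{1,\dots,k\}$ that is closed under taking subsets. Put $B_{S,j}=I_{m_0}$ for $j<|S|$ and $B_{S,|S|}=A_0$. Then the block matrix
\[
A=\big[\,p_{S,j}(1_T)B_{S,j}\,\big]_{T,\,(S,j)},\quad S,T\in\mathcal D,\ 0\le j\le|S|,
\]
is a ternary EQ matrix. If $\mathcal D$ contains all subsets, its size is \eqref{eq:size}.
\end{theorem}
\begin{proof}
The entries are ternary, and there are $m_0|\mathcal D|$ rows and $\sum_{S\in\mathcal D}(n_0+|S|m_0)$ columns. Let $x=(x_{S,j})$ be ternary and non-zero. The blocks of $Ax$ are the values $P(1_T)$ of the vector-valued polynomial $P=\sum p_{S,j}B_{S,j}x_{S,j}$.

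Choose $S$ maximal with some $x_{S,j}\ne0$. The coefficient of $t^S$ in $P$ is $\sum_j2^jB_{S,j}x_{S,j}$. Take the least $j$ with $x_{S,j}\neq0$. If $j<|S|$, this coefficient is non-zero modulo $2^{j+1}$. If $j=|S|$, it is non-zero because $A_0$ is EQ. So $P\ne0$. For a minimal monomial $t^T$ of $P$, we have $T\in\mathcal D$, and $P(1_T)$ equals its non-zero coefficient.
\end{proof}

For comparison, here is the proof from \cite{cw,ksb} for the matrix \eqref{eq:rec} itself. If a ternary vector $(x,y,z)$ is in its kernel, adding the block rows gives $2A_{k-1}x+z=0$. Thus $z=0$ and $A_{k-1}x=A_{k-1}y=0$, and induction finishes the argument.

Optimality follows from a version of the counting argument of Erd\H{o}s and R\'enyi \cite{er}.

\begin{lemma}\label{lem:rate}
An $m\times n$ EQ matrix $A$ with entries bounded by $W\ge1$ has rate $n/m\le\frac12\log n+\log(3eW)$.
\end{lemma}
\begin{proof}
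Let $\sigma=W\sqrt n$. The vectors $A\varepsilon$, for $\varepsilon\in\{-1,1\}^n$, are distinct. Each coordinate has mean square at most $\sigma^2$, so the mean of $\|A\varepsilon\|_1$ is at most $m\sigma$. By Jensen's inequality,
\[
2^ne^{-m}\le\sum_\varepsilon e^{-\|A\varepsilon\|_1/\sigma}
\le\Big(\sum_{z\in\Z}e^{-|z|/\sigma}\Big)^m .
\]
The last sum is at most $1+2\sigma\le3\sigma$. Take logarithms.
\end{proof}

Now fix any $m\ge2$. Take $A_0=[1]$ and $k=\lceil\log m\rceil$, and let $\mathcal D$ consist of the supports of the binary expansions of $0,\dots,m-1$. The digit of value $2^i$ occurs in at least $(m-2^i)/2$ of these integers. Theorem~\ref{th:eq} therefore gives $m$ rows and at least
\[
m+\sum_{i=0}^{k-1}\frac{m-2^i}{2}\ge\frac m2\log m
\]
columns. Discarding surplus columns, we get rate $(\frac12-o(1))\log n$ for every $n$, which matches Lemma~\ref{lem:rate} asymptotically. For $W=1$, Siegel's Lemma gives the better additive constant $1$ in place of $\log(3e)$, but this conclusion does not need it.

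\section{Existence of $\RMDS_q$ Matrices with Linear Weight Size}\label{sec:rmds}

We draw the weights from $2W$ consecutive integers, so that each weight consists of a residue modulo $W$ and an independent bit. The residues supply a factor $1/W$ and the bits supply a factor $1/\sqrt k$.

Extracting a random bit is a known device in anti-concentration; see Aizenman, Germinet, Klein and Warzel \cite{agkw}. The point here is that the remaining randomness contributes exactly $1/W$, by divisibility. The bound for the bits is a form of Erd\H{o}s's Littlewood--Offord inequality \cite{erd}. We prove it by the standard argument that bounds the total influence of a monotone function \cite[Chapter~2]{od}.

\begin{lemma}\label{lem:row}
Let $W$ be a positive integer and let $a$ be uniform on $\{-W+1,\dots,W\}^n$. If $x\in\Z^n$ has $k\ge1$ non-zero entries, then
\begin{equation}
\Pr(a^Tx=0)\le\frac1{W\sqrt k}.
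\end{equation}
\end{lemma}
\begin{proof}
After dividing $x$ by a constant, we may assume that its entries have greatest common divisor $1$. Write $a=u-Wb$, where $u\in\{1,\dots,W\}^n$ and $b\in\{0,1\}^n$ are uniform and independent. Then
\[
a^Tx=0\iff b^Tx=s,\qquad s=u^Tx/W .
\]
The homomorphism $u\mapsto u^Tx$ from $(\Z/W\Z)^n$ to $\Z/W\Z$ is onto, so $s$ is an integer with probability $1/W$. It remains to show that $\Pr(b^Tx=s)\le1/\sqrt k$ for each fixed integer $s$.

Let $f(b)=\sgn(b^Tx-s)$, where $\sgn0=0$. For each $i$ with $x_i\ne0$, let $\varepsilon_i=\sgn(x_i)(2b_i-1)$. These are $k$ independent uniform signs. Pair up the vectors $b$ that differ only in coordinate $i$. Within a pair, $b^Tx$ strictly increases as $\varepsilon_i$ goes from $-1$ to $1$. Hence $f$ has at most one zero in the pair, and $f$ increases by at least the number of such zeros. Summing over the pairs gives $\Pr(f=0)\le\E[\varepsilon_if]$. Summing over $i$ and using Cauchy--Schwarz,
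\[
k\Pr(f=0)\le\E\Big[f\sum_i\varepsilon_i\Big]\le\E\Big|\sum_i\varepsilon_i\Big|\le\sqrt k.\qedhere
\]
\end{proof}

For $m$ rows, the lemma gains a factor $(\sqrt k)^m$. We will see that this pays for all vectors with $k$ non-zero entries, up to a factor $3^m$, whatever the value of $k$.

\begin{theorem}\label{th:rmds}
Let $n,q\ge2$, $m$ and $W$ be integers, and let $r\ge1$ with $rm$ an integer. If
\begin{equation}\label{eq:hyp}
m\ge\frac{2n\log(2q-1)}{\log n}\quad\text{and}\quad W\ge14r,
\end{equation}
then there is an $\RMDS_q$ matrix in $\{-W,\dots,W\}^{rm\times n}$.
\end{theorem}
\begin{proof}
Put $Q=2q-1\ge3$, so that the first hypothesis reads $Q^n\le(\sqrt n)^m$. For $1\le k\le n$, let $N_k=\binom nk(Q-1)^k$ be the number of vectors in $\{-q+1,\dots,q-1\}^n$ with $k$ non-zero entries. With $y=\sqrt{n/k}\ge1$,
\[
N_k\le\big(e(Q-1)y^2\big)^k\le(Qy)^{2k}\le Q^{2ky}=Q^{2n/y},
\]
where we used $\binom nk\le(en/k)^k$ and $y\le e^{y-1}\le Q^{y-1}$. Also $N_k\le Q^n$. Set $\lambda=\min(1,2/y)$. Bernoulli's inequality gives $t^\lambda\le1+\lambda t$ for $t\geq0$, and $\lambda\sqrt n\le2\sqrt k$, so
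\begin{equation}\label{eq:count}
N_k\le Q^{\lambda n}\le(\sqrt n)^{\lambda m}\le(1+\lambda\sqrt n)^m\le(3\sqrt k)^m .
\end{equation}

Choose the entries of $M$ independently and uniformly from $\{-W+1,\dots,W\}$. If $M$ is not $\RMDS_q$, then some $m$ rows are all orthogonal to one of the vectors just counted. By Lemma~\ref{lem:row} and \eqref{eq:count}, this has probability at most
\begin{equation}\label{eq:union}
\binom{rm}{m}\sum_{k=1}^n\frac{N_k}{(W\sqrt k)^m}\le n\Big(\frac{3er}{W}\Big)^m .
\end{equation}
Finally, $m/2>n/\ln n>\ln n$, so $n<e^{m/2}$. Since $3e^{3/2}<13.5$, the bound \eqref{eq:union} is less than $(13.5/14)^m<1$.
\end{proof}

For constant $q$, the conditions \eqref{eq:hyp} allow $m=\Omega(n/\log n)$ and $W=O(r)$, so Theorem~\ref{th:rmds} contains Theorem~4 of \cite{ksb}. Nothing is lost in the leading constant: the cut at $n^c$ in \cite{ksb}, with $c<1$, calls for $2/c$ where \eqref{eq:hyp} has $2$.

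\section{Applications to Depth-2 Threshold Circuits}\label{sec:circ}

We recall how the matrices yield circuits. The reductions are those of \cite{ksb}, and the one for COMPARISON builds on Amano and Maruoka \cite{am}. As in \cite{ksb}, biases are not counted as weights. Let $X=\sum_i2^{i-1}x_i$ and $Y=\sum_i2^{i-1}y_i$ be $n$-bit integers, and put $d_i=x_i-y_i$.

For EQUALITY, use one exact threshold gate for each equation of $Ad=0$, with $A$ from Section~\ref{sec:eq}, and take the AND of the outputs. This explicit circuit has $(2+o(1))n/\log n$ gates and ternary weights.

For COMPARISON, define
\[
v^{(l)}=(0,\dots,0,d_l+1,d_{l+1},\dots,d_n),\qquad1\le l\le n .
\]
Looking at the most significant bit where $X$ and $Y$ differ, we see that $X<Y$ exactly when some $v^{(l)}$ is zero. Take $M$ from Theorem~\ref{th:rmds} with $q=3$, $r=n$ and $m=\lceil2n\log5/\log n\rceil$. Let $Z$ be the total number of zero entries in $Mv^{(1)},\dots,Mv^{(n)}$. If $X<Y$, then $Z\ge nm$. Otherwise each $Mv^{(l)}$ has at most $m-1$ zeros, and $Z<nm$. Because
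\[
\mathds1\{F=0\}=\mathds1\{F\ge0\}+\mathds1\{-F\ge0\}-1,
\]
the test $Z<nm$ is a depth-2 circuit of $2n^2m+1=O(n^3/\log n)$ linear threshold gates, with weights at most $14n$.

\section{Conclusion}

The existence of $\RMDS_q$ matrices with weights $O(r)$ follows from divisibility by $W$, the Cauchy--Schwarz inequality and one counting estimate. Together with the polynomial formula for EQ matrices, this gives self-contained proofs of both circuit results of \cite{ksb}. The matrices of Theorem~\ref{th:rmds} are still random, and we do not know an explicit construction with the same parameters.

\end{document}
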